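# The Error Metrics That Admit Monotonic Risk Relationships under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models are usually selected on one distribution and deployed on another. This is justified when the out-of-distribution risk is a monotonic function of the in-distribution risk. For high-dimensional linear models, such relations have been proved for squared error and for misclassification error. We determine which metrics have this property.

For classification, we allow non-Gaussian features, general labeling mechanisms, and any nonnegative nonincreasing loss of polynomial growth that is not flat at the origin. We give a necessary and sufficient condition for each individual shift. Apart from two degenerate affine cases, only misclassification error and its Gaussian smoothing admit a monotonic relation. For cross-entropy, a monotonic relation exists only if the shift leaves the risk unchanged. For Gaussian covariate shifts, we also classify general measurable metrics. Exactly four families are compatible with generic task-independent shifts, and two with generic task-dependent shifts.

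## 1 Introduction

A validation score is computed on held-out training data, but it is used to choose a model for data that is distributed differently. The choice is sound if the two distributions rank the candidate models in the same order. Experiments suggest that they often do:

- Recht et al. (2019) and Miller et al. (2021) found that the in- and out-of-distribution accuracies of image classifiers lie close to a single curve, which is nearly a line in probit scale.
- Darestani et al. (2021) found linear relations for image reconstruction quality.
- Brandfonbrener et al. (2024) found approximate power laws between the cross-entropies of language models on different datasets.

These studies use different metrics, which raises the question of whether the metric matters. LeJeune, Liu, and Heckel (2022) showed that it does. They proved exact monotonic relations for squared error and misclassification error under Gaussian covariate shifts, and they gave one simulated shift under which the logistic and hinge losses have none. Their criterion applies only to risks with a special linear structure. In this paper we answer the question without assuming such structure.

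First, we classify the pairs of a classification loss and a shift for which a monotonic relation exists (Theorem 4). The features need not be Gaussian, and the shift may change the labels as well as the features. Unless the shift is degenerate, two losses remain. One is misclassification error. The other is the probit loss $\Phi(-w/\tau)$, which works when the shift preserves the scale of the features. Similar-looking losses, such as the sigmoid and ramp losses, fail.

Next, we show that the failure for cross-entropy can be large even among very accurate models, and that it persists for more than two classes.

Finally, we classify arbitrary metrics of the true and predicted scores in the Gaussian model (Theorem 9). This gives new relations for absolute, Huber, and quantile errors and for power Bregman divergences. It also shows that, up to symmetrization, a nonnegative metric that is monotonic under generic task-dependent shifts depends on the prediction only through its sign.

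### 1.1 Prior Theoretical Work on Risk Relations and Order-Preserving Losses

Besides LeJeune et al. (2022), relations for misclassification error were studied by Mania and Sra (2020) and Miller et al. (2021). Relations for squared error were studied by Tripuraneni et al. (2021) and Lee et al. (2023). Each of these works fixes the metric in advance. Hu et al. (2018) and Le et al. (2025) found a special role for misclassification error in orderings by worst-case risk over a ball of distributions, whereas our test distribution is fixed.

Order-preserving losses have been characterized for noisy targets. Losses for which $\ell(w)+\ell(-w)$ is constant preserve rankings under random label flips (Manwani and Sastry, 2013), and van Rooyen et al. (2015) proved a converse. This mechanism reappears as case (c) of Theorem 4. Patton (2011) obtained Bregman-type losses, and their homogeneous subfamily, for ranking forecasts against a noisy proxy. Type (IV) in Theorem 9 is the analogue of that subfamily. These characterizations require order preservation over broad classes of distributions and predictors. Theorem 4 requires it only for one shift and an arbitrarily small two-parameter family of predictors.

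## 2 Monotonic Relations for Classification Losses

### 2.1 Linear Model Framework

For each $d$, let $P$ and $Q$ be distributions of $(x,y)\in\mathbb R^d\times\{\pm1\}$. The risk of $\beta$ on $D\in\{P,Q\}$ is $\mathcal R_D(\beta)=\mathbb E_D\,\ell(yx^\top\beta)$. Given $n$ independent samples from $P$, we consider the ridge-regularized estimators

$$\hat\beta=\arg\min_\beta\sum_{i=1}^n\ell_{\rm tr}(y_i,x_i^\top\beta)+\frac\lambda2\|\beta\|^2. \tag{1}$$

The convex training loss $\ell_{\rm tr}$ is unrelated to the evaluation loss $\ell$. Put $\bar\beta=\mathbb E_P[yx]$ and $\Sigma=\mathbb E_P[xx^\top]$.

**Assumption A (Setup).** For $D\in\{P,Q\}$, the following hold as $d\to\infty$.

- (A1) **Sub-Gaussian features.** For some fixed $c>0$, $\mathbb E_D\exp(c(v^\top x)^2)\le2$ for all unit vectors $v$.
- (A2) **Concentration of the norm.** Under $D$, $x^\top\Sigma x/d\to\sigma_D^2>0$ in probability.
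- (A3) **Limiting margin.** Under $D$, $yx^\top\bar\beta/\sigma_D$ converges in distribution to a variable $M_D$ with $\mathbb EM_D>0$.

The labels may be noisy, and they may depend on $x$ differently under $P$ and $Q$. By Gaussian concentration, (A1) and (A2) hold when $x$ is a uniformly Lipschitz function of a standard Gaussian vector, $\|\mathbb E_Dx\|$ is bounded, and $\mathbb E_D[x^\top\Sigma x]/d$ has a positive limit. We write

$$k=\sigma_Q/\sigma_P,\qquad \kappa=k^2,\qquad \theta=\mathbb EM_Q/\mathbb EM_P .$$

Let $G$ be an independent standard normal variable. For a signal strength $a>0$ and a noise level $s>0$, define

$$\mathcal R_P(a,s)=\mathbb E\,\ell(aM_P+sG),\qquad \mathcal R_Q(a,s)=\mathbb E\,\ell\big(k(aM_Q+sG)\big). \tag{2}$$

Every such pair of risks is attained by an estimator of the form (1).

**Proposition 1.** *Under Assumption A, let $\ell_{\rm tr}(y,z)=-yz$, $n/d\to a^2/s^2$, and $n/\lambda\to a/\sigma_P$. If $\ell$ has polynomial growth and is continuous almost everywhere, then $\mathcal R_D(\hat\beta)\to\mathcal R_D(a,s)$ in probability for $D\in\{P,Q\}$.*

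This estimator is the centroid classifier. A relation that holds for all estimators (1), or for any larger class, must therefore hold for (2). In the Gaussian model of LeJeune et al. (2022), all of the estimators they consider have limits of the form (2), with $a\in\mathbb R$.

**Definition 2 (Monotonic relation).** A *reversal* is a pair of parameter values, one of which has strictly smaller $\mathcal R_P$ and strictly larger $\mathcal R_Q$ than the other. A metric *admits a monotonic relation* if some nonempty open set of parameters contains no reversal.

This is a weak requirement. If it fails, then every open set of parameters contains a reversal, including sets of very accurate models. By Proposition 1, each reversal is realized by two trained estimators with probability tending to one.

### 2.2 Main Result

**Definition 3 (Admissible loss).** A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is nonincreasing and there are $C,N>0$ such that

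$$\ell(w)\le C(1+|w|)^N\ \text{ for all } w,\qquad \ell(-w)-\ell(w)\ge w^N/C\ \text{ for } 0<w<1 .$$

Neither convexity nor continuity is required. The misclassification, logistic, hinge, squared hinge, Brier, focal, sigmoid, and ramp losses are all admissible. Identities between losses are understood almost everywhere, and $\Phi$ is the standard normal distribution function.

**Theorem 4 (Classification losses).** *Under Assumption A, an admissible loss admits a monotonic relation if and only if one of the following holds, for some constants $c_0\in\mathbb R$ and $c_1,\tau,\rho>0$.*

**(a)** *Misclassification error:* $\ell(w)=c_0+c_1\mathbf 1\{w<0\}$.

**(b)** *Probit loss:* $\kappa=1$ *and* $\ell(w)=c_0+c_1\Phi(-w/\tau)$.

**(c)** *The shift acts as label noise:* $\kappa=1$, $\ell(w)+\ell(-w)=2c_0$, *and* $\mathbb EM_Q^j=\theta\,\mathbb EM_P^j$ *for all odd* $j$.

**(d)** *The shift acts as a rescaling:* $\ell(kw)=\rho\ell(w)+c_0$, *and* $\mathbb EM_Q^j=\mathbb EM_P^j$ *for every* $j\ge1$ *for which the distributional derivative* $\ell^{(j)}$ *is not odd.*

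*In cases (a) and (b), with $\tau=0$ in (a),*

$$\mathcal R_D(a,s)=c_0+c_1\,\mathbb E\,\Phi\big(-aM_D/\sqrt{s^2+\tau^2}\big). \tag{3}$$

*In these cases there is no reversal anywhere if $\Pr(M_D\in S)\ge\Pr(-M_D\in S)$ for both $D$ and all Borel sets $S\subset(0,\infty)$. In case (c), $\mathcal R_Q=\theta\mathcal R_P+(1-\theta)c_0$. In case (d), $\mathcal R_Q=\rho\mathcal R_P+c_0$.*

The proof is in Appendix B. Cases (c) and (d) impose infinitely many equations on the shift. Call a shift *degenerate* if the odd moments of $M_Q$ are proportional to those of $M_P$, or if $M_Q$ and $M_P$ have the same mean and the same even moments.

**Corollary 5.** *Under Assumption A:*

1. *For a nondegenerate shift, an admissible loss admits a monotonic relation exactly in cases (a) and (b).*
2. *For any shift, the logistic, hinge, squared hinge, and Brier losses admit a monotonic relation only if $\mathcal R_Q\equiv\mathcal R_P$.*

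Invariance under rescaling of the scores does not explain this list. The probit loss depends on that scale, and yet it works. It is the misclassification error after adding Gaussian noise to the score, and this noise merges with the Gaussian estimation noise in (2). The theorem shows that no other symmetric noise distribution with an admissible loss has the same effect.

### 2.3 The Size of the Reversals and the Case of Many Classes

The next result quantifies the failure for accurate models on separable data.

**Proposition 6.** *Suppose that $M_P$ and $M_Q$ are nonnegative and have bounded densities $f_P$ and $f_Q$ with positive right limits at $0$. Let $\ell$ be admissible with $\Lambda(w)=\int_w^\infty\ell<\infty$. For fixed $s$, both risks tend to zero as $a\to\infty$, and*

$$\frac{\mathcal R_Q(a,s)}{\mathcal R_P(a,s)}\to\frac{f_Q(0+)}{k f_P(0+)}\cdot\frac{\mathbb E\Lambda(ksG)}{\mathbb E\Lambda(sG)} .$$

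*The last factor equals $k$ for misclassification error and $(\pi^2+3\kappa s^2)/(\pi^2+3s^2)$ for the logistic loss.*

For the logistic loss, this factor moves from $1$ to $\kappa$ as $s$ increases. Take one model with small $s$ and one with large $s$, and adjust their values of $a$ so that their in-distribution cross-entropies are equal and small. Their out-of-distribution cross-entropies then differ by a factor arbitrarily close to $\max\{\kappa,1/\kappa\}$.

For $K$ classes, the analogue of (2) has a label $Y_D\in\{1,\dots,K\}$ and score vectors $aM_P+sG$ and $k(aM_Q+sG)$. Here $M_D\in\mathbb R^K$ is sub-Gaussian, and $G$ is standard normal in $\mathbb R^K$ and independent of $(Y_D,M_D)$. Top-1 and top-5 errors depend only on $a/s$, so their risk pairs lie on a curve.

**Proposition 7.** *In this model, suppose that $\delta_D=\mathbb E[M_{D,Y_D}-K^{-1}\sum_cM_{D,c}]>0$ for both $D$. Then softmax cross-entropy admits a monotonic relation only if $\mathcal R_Q\equiv\mathcal R_P$.*

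## 3 Monotonic Relations for General Metrics under Gaussian Shifts

### 3.1 The Shift Model

We now turn to the model of LeJeune et al. (2022), normalized so that the true score has unit variance under $P$.

**Assumption B (Gaussian covariate shift).** Under $D$, $x\sim\mathcal N(0,\Sigma_D)$, and the true score is $Z^*=x^\top\beta^*$. The matrix $\Sigma_P=\Pi$ is a projection of rank $d_P$, and $d_P/d$ has a positive limit. The matrix $\Sigma_Q$ has bounded norm and commutes with $\Pi$. With $\beta_P^*=\Pi\beta^*$, there are $\gamma,\kappa>0$ and $\mu\ge1$ such that

$$\|\beta_P^*\|\to1,\quad \beta_P^{*\top}\Sigma_Q\beta_P^*\to\gamma,\quad \beta^{*\top}\Sigma_Q\beta^*\to\gamma\mu,\quad \operatorname{tr}(\Pi\Sigma_Q)/d_P\to\kappa .$$

The shift is called *task-independent* if $\gamma=\kappa$. With $y=\operatorname{sign}Z^*$, Assumption A holds with the same $\kappa$ and with

$$M_P=c|U|,\qquad M_Q=c\sqrt{\gamma/\kappa}\;U\operatorname{sign}\big(U+\sqrt{\mu-1}\,V\big), \tag{4}$$

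where $c>0$ and $U,V$ are independent standard normal variables.

**Corollary 8.** *Under Assumption B, the shift is degenerate only if $\gamma=\kappa$ and $\mu=1$. For every other shift, the admissible losses with a monotonic relation are, up to affine changes, misclassification error and, if $\kappa=1$, the probit losses.*

For a general metric $\psi(z^*,z)$, let $F(v,m,q)=\mathbb E\psi(Z^*,Z)$, where $(Z^*,Z)$ is centered Gaussian with variances $v,q$ and covariance $m$. The limiting risks are

$$\mathcal R_P=F(1,m,q),\qquad \mathcal R_Q=F\big(\gamma\mu,\ \gamma m,\ \gamma m^2+\kappa(q-m^2)\big), \tag{5}$$

with parameters $m>0$ and $q>m^2$. This is the form obtained by LeJeune et al. (2022, Appendix D). All of these parameters are attained. Indeed, the first two moments of $Z\operatorname{sign}Z^*$ determine the covariance and the variance of $Z$, so Proposition 1 and (4) give (5) with $m=ac$ and $q=m^2+s^2$.

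### 3.2 Main Result

We assume only that $\psi$ is measurable and that $\psi(z^*,z)(1+|z^*|+|z|)^{-N}$ is integrable for some $N$. Averaging $\psi(z^*,z)$ with $\psi(-z^*,-z)$ changes neither risk, so we take $\psi$ to be even. Consider four types of metrics, in which $A$ and $B$ are functions and $c,c_1,c_2,r$ are constants.

| Type | $\psi(z^*,z)$ | Examples |
|---|---|---|
| (I) | $A(z^*)+B(z^*)\operatorname{sign}z$ | weighted misclassification error |
| (II) | $A(z^*)+B(z^*)\,z$ | the linear loss $-z\operatorname{sign}z^*$ |
| (III) | $A(z^*)+B(z-cz^*)$ | squared, absolute, Huber, and quantile errors |
| (IV) | $A(z^*)+c_1\lvert z\rvert^r+c_2z^*\lvert z\rvert^{r-1}\operatorname{sign}z$, with $r>0$ | Bregman divergence of $\lvert\cdot\rvert^r$ |

**Theorem 9 (General metrics).** *Let $\psi$ be as above, and suppose that $\mathcal R_P$ in (5) is not constant.*

**(a)** *Task-independent shifts. The metric admits a monotonic relation for all $(\gamma,\mu)$ in some set of positive Lebesgue measure, with $\kappa=\gamma$, if and only if it is of type (I), (II), (III), or (IV).*

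**(b)** *Task-dependent shifts. The metric admits a monotonic relation for all $(\gamma,\kappa,\mu)$ in some set of positive Lebesgue measure if and only if it is of type (I) or (II).*

*For types (I) and (II), there is no reversal under any shift if $z^*B(z^*)$ does not change sign. Under task-independent shifts, there is no reversal for type (IV), and none for type (III) if $B(w)+B(-w)$ is nondecreasing in $|w|$.*

The proof is in Appendix D. As an example of a new relation, the absolute error satisfies

$$\mathcal R_Q^2=\gamma\,\mathcal R_P^2+\tfrac2\pi\gamma(\mu-1)$$

under every task-independent shift.

A metric of type (II) that is bounded below has $B=0$. Hence (b) leaves only type (I) among nonnegative metrics. Squared error was known to lose its relation when $\gamma\ne\kappa$. Part (b) shows that no other nonnegative metric that is sensitive to the magnitude of the prediction restores it for generic shifts.

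## 4 Settings Outside the Classification

**Inadmissible losses.** Neither inequality in Definition 3 can be dropped. Let $u$ be a unit vector and $g\sim\mathcal N(0,I_d)$. Take $x=yu+g$ under $P$ and $x=byu+kg$ under $Q$, with $k\neq1$. The margins in (2) then have laws $\mathcal N(a,a^2+s^2)$ and $\mathcal N(ab,\kappa(a^2+s^2))$.

- For $b=\kappa$, the exponential loss $e^{-w}$ satisfies the power law $\mathcal R_Q=\mathcal R_P^{\kappa}$.
- For $b=1$, the loss $\mathbf 1\{w<1\}$ satisfies $\Phi^{-1}(\mathcal R_Q)=\Phi^{-1}(\mathcal R_P)/k$.

We do not classify inadmissible losses for individual shifts.

**Calibrated models.** Tuning the scale of the scores on $P$ leaves a one-parameter family, to which our theorems do not apply. For squared error, this tuning gives $m=q$, and (5) becomes

$$\mathcal R_Q=\gamma(\mu-1)+\kappa\mathcal R_P+(\gamma-\kappa)\mathcal R_P^2,\qquad 0<\mathcal R_P<1 .$$

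This is monotonic exactly when $\kappa\le2\gamma$.

**Approximate relations and larger model classes.** Our theorems concern exact relations. When $\kappa=1$, Proposition 6 gives an approximate linear relation at high accuracy for every loss that it covers. Also, for anisotropic features the estimators (1) can have limits other than (2). Our necessary conditions apply to that larger class, while our sufficient conditions apply to (2).

## 5 Conclusion

We determined which metrics admit monotonic risk relations, both for classification losses under individual non-Gaussian shifts and for general metrics under generic Gaussian shifts. High dimension reduces the estimators we study to a signal strength and a noise level. Whether these two parameters reduce further to one depends on the metric. In classification, outside degenerate cases, they do so only for accuracy and its Gaussian smoothing.

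## Appendix A Proof of Proposition 1

Put $w_i=y_ix_i$, so that $\hat\beta=\lambda^{-1}\sum_iw_i$. Let $w,w'$ be independent copies of $yx$ under $D$, independent of the training data. Then

$$w^\top\hat\beta=\frac n\lambda\,(w^\top\bar\beta+S),\qquad S=\frac1n\sum_{i=1}^nw^\top(w_i-\bar\beta).$$

Define $S'$ from $w'$ in the same way. Given $(w,w')$, the pair $(S,S')$ is a sum of independent centered vectors.

By (A1) and (A2), the conditional variance $(w^\top\Sigma w-(w^\top\bar\beta)^2)/n$ tends in probability to $\sigma_D^2s^2/a^2$. The conditional covariance tends to zero, since $\mathbb E(w^\top\Sigma w')^2=O(d)$. The conditional third absolute moments of the summands add up to $O((\|w\|^3+\|w'\|^3)/n^2)$, which also tends to zero in probability.

By Lyapunov's theorem and (A3), the pair $(w^\top\hat\beta,w'^\top\hat\beta)$ converges in distribution to two independent copies of $(\sigma_D/\sigma_P)(aM_D+sG)$. This limit has a density.

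Given $w$, the variable $S$ is sub-Gaussian with variance proxy $O(\|w\|^2/n)$, so every moment of $w^\top\hat\beta$ is bounded in $d$. Therefore

$$\mathbb E\,\mathcal R_D(\hat\beta)=\mathbb E\,\ell(w^\top\hat\beta)\quad\text{and}\quad\mathbb E\,\mathcal R_D(\hat\beta)^2=\mathbb E\big[\ell(w^\top\hat\beta)\,\ell(w'^\top\hat\beta)\big]$$

converge to $\mathcal R_D(a,s)$ and its square, respectively. ∎

## Appendix B Proof of Theorem 4

The proof has four steps.

1. *Analytic continuation.* We extend the relation to models with no signal.
2. *Asymmetric losses.* A second-order expansion forces case (d).
3. *Symmetric losses.* A nonlinear relation leads to a fixed-point equation whose only solutions are Gaussian.
4. *Sufficiency.* We verify the four cases.

### B.1 Step 1: Analytic Continuation

We use two standard facts, here and in Appendix D.

**Lemma 10.** *An even tempered distribution on $\mathbb R$ or $\mathbb R^2$ that annihilates every centered Gaussian density is zero.*

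*Proof.* Differentiating with respect to the precision matrix shows that it annihilates $H(z)e^{-\|z\|^2/2}$ for every even polynomial $H$. For odd $H$ this holds by parity. The Hermite functions span a dense subspace of the Schwartz space. ∎

**Lemma 11.** *If two real analytic functions on a connected open subset of $\mathbb R^2$ have no reversal on some nonempty open set, then their Jacobian determinant vanishes identically.*

*Proof.* Otherwise the Jacobian is nonzero at some point of that set. The image of the set then contains a disc, and a disc contains a reversal. ∎

Put $t=s^2$, and write $F(a,t)$ and $\tilde F(a,t)$ for the two risks in (2), now on $\mathbb R\times(0,\infty)$. Both are real analytic. To see this, write

$$F(a,t)=\mathbb E\int\ell(w)(2\pi t)^{-1/2}e^{-(w-aM_P)^2/(2t)}\,dw .$$

Fix $\epsilon>0$. For complex $(a,t)$ close enough to a real point $(a_0,t_0)$,

$$\operatorname{Re}\frac{(w-aM_P)^2}{2t}\ge\frac{(w-a_0M_P)^2}{4t_0}-\epsilon M_P^2 .$$

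Since $M_P$ is sub-Gaussian by (A1), the integral is dominated for small $\epsilon$ and defines a holomorphic function. The same argument applies to $\tilde F$.

Let $m_j=\mathbb EM_P^j$, $L(t)=\mathbb E\ell(\sqrt tG)$, and $h(t)=\mathbb E\ell'(\sqrt tG)$, where derivatives of $\ell$ are distributional. The heat equation gives

$$\partial_a^jF(0,t)=m_j\,\mathbb E\ell^{(j)}(\sqrt tG)=\begin{cases}2^im_jL^{(i)}(t),&j=2i,\\ 2^im_jh^{(i)}(t),&j=2i+1.\end{cases} \tag{6}$$

The same formula holds for $\tilde F$, with $\tilde m_j=\mathbb EM_Q^j$, $\tilde L(t)=L(\kappa t)$, and $\tilde h(t)=kh(\kappa t)$. Integration by parts gives

$$h(t)=-\frac1{2\sqrt t}\,\mathbb E\Big[|G|\big(\ell(-\sqrt t|G|)-\ell(\sqrt t|G|)\big)\Big].$$

Admissibility therefore implies

$$h(t)<0\quad\text{and}\quad\big|\log|h(t)|\big|\le C(1+|\log t|)\qquad\text{for all }t>0. \tag{7}$$

Now suppose that $\ell$ admits a monotonic relation. By Lemma 11, the Jacobian of $(F,\tilde F)$ vanishes everywhere. Since $\partial_aF(0,t_0)=m_1h(t_0)\ne0$, the pair $(F,t)$ is a coordinate system near each point $(0,t_0)$. Hence $\tilde F=u(F)$ near that point, for an analytic function $u$.

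Comparing the coefficients of $1$, $a$, and $a^2$ gives

$$\tilde L=u(L),\qquad \tilde m_1\tilde h=u'(L)\,m_1h,\qquad \tilde m_2\tilde L'=u'(L)\,m_2L'+\tfrac12u''(L)\,m_1^2h^2. \tag{8}$$

Define the analytic functions

$$\rho(t)=\frac{\theta k\,h(\kappa t)}{h(t)}>0,\qquad v(t)=\frac{L'(t)}{h(t)}$$

on $(0,\infty)$. The second identity in (8) says that $\rho=u'(L)$ locally. We write $\ell_e$ and $\ell_o$ for the even and odd parts of $\ell$.

### B.2 Step 2: Asymmetric Losses

Suppose that $L$ is not constant, so that $v\not\equiv0$. By (8), $\tilde L'=\rho L'$ and $\rho'=u''(L)L'$. The first of these identities gives the scaling relation below. Multiplying the third identity in (8) by $L'$ gives the differential equation:

$$v(\kappa t)=\frac\theta k\,v(t),\qquad(\log\rho)'=c\,v^2,\qquad\text{where }c=\frac{2(\tilde m_2-m_2)}{m_1^2}. \tag{9}$$

We claim that $\rho$ is constant. This is clear if $\kappa=1$ or $c=0$, so suppose that neither holds. For $j\in\mathbb Z$, put

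$$b_j=\log|h(\kappa^j)|,\qquad I_j=\int_{\kappa^j}^{\kappa^{j+1}}v(t)^2\,dt .$$

By (9), $I_j=\theta^{2j}I_0$. Also $I_0\ne0$, because $v$ is analytic and not identically zero. Since $\log\rho(\kappa^j)=\log(\theta k)+b_{j+1}-b_j$, we obtain

$$b_{j+2}-2b_{j+1}+b_j=cI_0\,\theta^{2j}\qquad\text{for all }j\in\mathbb Z .$$

These second differences have a fixed sign, and they stay away from zero as $j\to+\infty$ or as $j\to-\infty$. Thus $|b_j|$ grows at least quadratically in one direction. But (7) gives $|b_j|=O(1+|j|)$. This contradiction proves the claim.

Choose $t_0$ with $L'(t_0)\ne0$. Then $u'=\rho$ near $L(t_0)$, so $\tilde F=\rho F+c_0$ near $(0,t_0)$, and hence everywhere. In particular, $\tilde L=\rho L+c_0$ and $\theta\tilde h=\rho h$. Lemma 10 gives

$$\ell_e(kw)=\rho\ell_e(w)+c_0,\qquad\ell_o(kw)=(\rho/\theta)\,\ell_o(w). \tag{10}$$

We show that $\theta=1$. If $\kappa=1$, then $\rho=\theta$ by definition, and $\rho=1$ because $\tilde L=L$ is not constant.

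Suppose instead that $\kappa\ne1$ and $\theta\ne1$. By (10),

$$(\rho/\theta-\rho)\,\ell_o(w)=\ell(kw)-\rho\ell(w)-c_0 .$$

The right side is bounded on $(0,\infty)$, so $\ell_o$ is bounded. Iterating the second identity in (10) in both directions then forces $\rho/\theta=1$. Being monotone, $\ell_o$ must be constant on $(0,\infty)$. On that interval, $\ell(w)$ and $-\ell(-w)$ are nonincreasing and have a constant sum, so both are constant. This makes $L$ constant, a contradiction.

Hence $\ell(kw)=\rho\ell(w)+c_0$. The identity $\tilde F=\rho F+c_0$ now reads

$$\mathbb E\ell(aM_Q+\sqrt tG)=\mathbb E\ell(aM_P+\sqrt tG).$$

By (6) and Lemma 10, this is the moment condition in case (d).

### B.3 Step 3: Symmetric Losses

The following uniqueness statement belongs to the theory of the smoothing transformation (Durrett and Liggett, 1983). We include a short proof.

**Lemma 12.** *Let $p=2i+1\ge3$ and $B\sim\mathrm{Beta}(1/2,i)$. Let $\xi$ be a real random variable and $g(\omega)=\mathbb Ee^{-\omega\xi^2/2}$. If*

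$$g(\omega)=\mathbb E\big[g(\omega B)^p\big]\qquad\text{for all }\omega>0, \tag{11}$$

*then $g(\omega)=(1+\tau^2\omega)^{-1/2}$ for some $\tau\ge0$.*

*Proof.* Since $\mathbb EB=1/p$, we can define $B^*$ to have density $pb$ with respect to the law of $B$. Put $f=1-g$ and $\varphi(\omega)=f(\omega)/\omega$. The function $f$ is nondecreasing and concave with $f(0+)=0$, so $\varphi$ is nonincreasing.

From (11) and the inequality $1-(1-f)^p\ge pf-p^2f^2$, we get

$$\mathbb E\varphi(\omega B^*)\le\varphi(\omega)\big(1+p^2f(\omega)\big).$$

The left side is at least $\varphi(\omega)+\Pr(B^*\le\frac12)\,(\varphi(\omega/2)-\varphi(\omega))$. Hence, for some constant $C$,

$$\varphi(\omega/2)\le\varphi(\omega)\big(1+Cf(\omega)\big).$$

For small $\omega$ this gives $f(\omega/2)\le\frac34f(\omega)$. It follows that $\prod_{j\ge0}(1+Cf(2^{-j}))$ converges, and so $\varphi(0+)<\infty$.

Put $\tau^2=2\varphi(0+)$ and $g_0(\omega)=(1+\tau^2\omega)^{-1/2}$. The function $g_0$ satisfies (11), because the product of $B$ and an independent $\chi^2_p$ variable has law $\chi^2_1$.

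The function $\Delta(\omega)=|g(\omega)-g_0(\omega)|/\omega$ is bounded and tends to zero at the origin. Since $|g^p-g_0^p|\le p|g-g_0|$, it satisfies $\Delta(\omega)\le\mathbb E\Delta(\omega B^*)$. Products of independent copies of $B^*$ tend to zero almost surely, so iterating this inequality gives $\Delta=0$. ∎

Now suppose that $L$ is constant. By Lemma 10, $\ell_e$ is constant, so $\ell$ is bounded. After an affine change, $\ell(w)=\Pr(\xi>w)-\frac12$ for a symmetric random variable $\xi$. With $g$ as in Lemma 12,

$$L=0,\qquad h(t)=-(2\pi t)^{-1/2}g(1/t).$$

The function $\rho(t)=\theta g(1/(\kappa t))/g(1/t)$ equals $u'(0)$ locally, so it is constant. Letting $t\to\infty$ gives $\rho=\theta$, and hence $g(\omega/\kappa)=g(\omega)$. If $\kappa\ne1$, then $g\equiv g(0+)=1$ and $\xi=0$. This is case (a).

Let $\kappa=1$. Both $F$ and $\tilde F$ are odd in $a$, so $u$ is odd, with $u'(0)=\theta$.

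If $u$ is linear, then $\tilde F=\theta F$. The function $h$ is nonzero and tends to zero at infinity, so none of its derivatives vanishes identically. Thus (6) gives case (c).

Otherwise $u(z)=\theta z+u_pz^p+O(z^{p+1})$, with $u_p\ne0$ and $p=2i+1\ge3$. The coefficient of $a^p$ in $\tilde F-\theta F$ gives

$$\frac{2^i}{p!}\,(\tilde m_p-\theta m_p)\,h^{(i)}=u_pm_1^p\,h^p .$$

The right side is nonzero, so $h^{(i)}$ is a constant multiple of $h^p$. By analyticity this holds on all of $(0,\infty)$.

Differentiating under the expectation that defines $g$ shows that $h^{(j)}(t)=O(t^{-j-1/2})$ for every $j\ge0$. We can therefore integrate $i$ times from infinity:

$$h(t)=C\int_t^\infty(t'-t)^{i-1}h(t')^p\,dt'.$$

Substituting $t'=t/b$ and $\omega=1/t$ gives

$$g(\omega)=C'\int_0^1b^{-1/2}(1-b)^{i-1}g(\omega b)^p\,db .$$

Letting $\omega\to0$ identifies $C'$ as the normalizing constant of the beta density, so (11) holds. By Lemma 12 and symmetry, $\xi\sim\mathcal N(0,\tau^2)$. This is case (a) if $\tau=0$ and case (b) otherwise.

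### B.4 Step 4: Sufficiency

In cases (a) and (b), integrating over $G$ gives (3). The derivative of $z\mapsto\mathbb E\Phi(-zM_D)$ is $-\mathbb E[M_D\Phi'(zM_D)]$. It is negative for small $z$ because $\mathbb EM_D>0$, and it is nonpositive for all $z$ under the additional condition in the theorem. On the corresponding sets, both risks are nonincreasing functions of $z=a/\sqrt{s^2+\tau^2}$.

In cases (c) and (d), formula (6) shows that the two sides of the stated affine relation have the same Taylor series at $a=0$. They agree everywhere by analyticity. ∎

## Appendix C Proofs of Corollaries 5 and 8 and Propositions 6 and 7

**Proof of Corollary 5.** In case (c), the shift is degenerate by definition. In case (d), the means agree, because $\ell'$ is a nonzero measure of one sign and so is not odd. An admissible loss is not a polynomial, so at least one of $\ell_e$ and $\ell_o$ is not a polynomial. Accordingly, all even moments agree or all odd moments agree. This proves the first claim.

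None of the losses in the second claim has a constant even part, so only (d) can apply. If $k\ne1$, iterating $\ell(kw)=\rho\ell(w)+c_0$ in both directions shows that $\ell$, being bounded and monotone on $(0,\infty)$, is constant there. This is false for these losses. Hence $k=1$, which forces $\rho=1$ and $c_0=0$. ∎

**Proof of Proposition 6.** By dominated convergence,

$$a\,\mathcal R_Q(a,s)=\mathbb E\int_0^\infty\ell(kw+ksG)f_Q(w/a)\,dw\to\frac{f_Q(0+)}k\,\mathbb E\Lambda(ksG).$$

The same holds for $P$ with $k$ replaced by $1$. For misclassification error, $\Lambda(w)=\max\{-w,0\}$. For the logistic loss, $\Lambda(0)=\pi^2/12$ and $\ell(-w)-\ell(w)=w$. Hence $\Lambda(w)+\Lambda(-w)=\pi^2/6+w^2/2$, and $\mathbb E\Lambda(sG)=(\pi^2+3s^2)/12$. ∎

**Proof of Proposition 7.** The risks $F$ and $\tilde F$ are analytic, as in Appendix B.1. Put $L(t)=\mathbb E\log\sum_ce^{\sqrt tG_c}$. By symmetry, $\operatorname{softmax}(\sqrt tG)$ has uniform mean, so

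$$F=L(t)-a\delta_P+O(a^2),\qquad\tilde F=L(\kappa t)-ak\delta_Q+O(a^2).$$

Lemma 11 gives $\kappa\delta_PL'(\kappa t)=k\delta_QL'(t)$. Here

$$L'(t)=\tfrac12\,\mathbb E\big[1-\|\operatorname{softmax}(\sqrt tG)\|^2\big]$$

is positive, has a positive limit at zero, and tends to zero at infinity. Letting $t\to0$ gives $\kappa\delta_P=k\delta_Q$, so $L'(\kappa t)=L'(t)$. This forces $\kappa=1$. The local function $u$ with $\tilde F=u(F)$ then satisfies $u(L)=L$, so it is the identity. By analyticity, $\tilde F\equiv F$. ∎

**Proof of Corollary 8.** Put $\eta=\gamma/\kappa$ and $\nu=1/\mu$, and scale (4) so that $c=1$. After division by $\sqrt{2/\pi}$, the first, third, and fifth moments are

$$(1,\,2,\,8)\ \text{ for }M_P,\qquad\sqrt{\eta\nu}\,\big(1,\ \eta(3-\nu),\ \eta^2(15-10\nu+3\nu^2)\big)\ \text{ for }M_Q .$$

If these are proportional, then $15-10\nu+3\nu^2=2(3-\nu)^2$, that is, $(\nu-1)(\nu+3)=0$. Thus $\nu=1$, and then $\eta=1$. If instead the means and the even moments agree, the second moments give $\eta=1$, and the means then give $\nu=1$. The rest follows from Corollary 5. ∎

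## Appendix D Proof of Theorem 9

The risk satisfies a wave equation in the covariance parameters. A monotonic relation adds a first-order equation, and we solve the two together.

### D.1 Step 1: Two Differential Equations

The function $F$ is analytic on the cone $\{v>0,\ vq>m^2\}$. Price's identities (Price, 1958), with distributional derivatives of $\psi$, are

$$F_v=\tfrac12\mathbb E\,\partial_1^2\psi,\qquad F_m=\mathbb E\,\partial_1\partial_2\psi,\qquad F_q=\tfrac12\mathbb E\,\partial_2^2\psi .$$

Applying them twice gives

$$F_{mm}=4F_{vq}. \tag{12}$$

Assume a monotonic relation for a set of shifts of positive measure, as in (a) or (b). By Lemma 11, the Jacobian of (5) vanishes for those shifts and all $q>m^2$. For fixed $(m,q)$ it is analytic in the shift, so it vanishes for the whole family. In both cases we may therefore take $\kappa=\gamma$. For all $\gamma>0$ and $\mu\ge1$, this gives

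$$F_m(\gamma\mu,\gamma m,\gamma q)\,F_q(1,m,q)=F_q(\gamma\mu,\gamma m,\gamma q)\,F_m(1,m,q). \tag{13}$$

Suppose first that $F_q(1,\cdot,\cdot)\equiv0$. Then $F_m(1,\cdot,\cdot)\not\equiv0$, because $\mathcal R_P$ is not constant. By (13) with $\gamma=1$, $F_q$ vanishes on an open subset of the cone, and hence everywhere. Lemma 10 gives $\partial_2^2\psi=0$, which is type (II).

Otherwise, choose an open box with $v>1$, $m>0$, and $q>m^2$ on which neither $F_q(v,m,q)$ nor $F_q(1,m,q)$ vanishes. Put $p(m,q)=F_m(1,m,q)/F_q(1,m,q)$. By (13), the ratio $F_m/F_q$ at $(v,m,q)$ equals $p(m/\gamma,q/\gamma)$ for all $\gamma$ near $1$. Therefore

$$F_m=pF_q,\qquad mp_m+qp_q=0. \tag{14}$$

### D.2 Step 2: Solving the Equations

*Case 1: $p=-2c$ is constant.* Then $F_m+2cF_q=0$ on the whole cone, and Lemma 10 gives $\partial_2(\partial_1+c\partial_2)\psi=0$. In the coordinates $(z^*,z-cz^*)$, the mixed derivative of $\psi$ vanishes. This is type (III).

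*Case 2: $p=-2q/m$.* Then $mF_m+2qF_q=0$ on the whole cone, so $F(v,bm,b^2q)=F(v,m,q)$ for all $b>0$. By Lemma 10, $\psi(z^*,bz)=\psi(z^*,z)$ almost everywhere for each $b>0$. This is type (I).

*Case 3: neither holds.* By (14) and analyticity, we can shrink the box so that $p$, $p_m$, and $2+mp/q$ do not vanish on it. Put $\omega=\log|F_q|$ and $\eta=\omega_v$. Differentiating $F_m=pF_q$ in $q$ and in $m$, and using (12), gives

$$\omega_m=p_q+p\,\omega_q,\qquad4\eta=p_m+p\,\omega_m. \tag{15}$$

Differentiating these in $v$ gives

$$\eta_m=p\,\eta_q,\qquad4\eta_v=p\,\eta_m. \tag{16}$$

By (15), $\omega_m=(4\eta-p_m)/p$ and $\omega_q=(4\eta-p_m)/p^2-p_q/p$. In the identity $\partial_q\omega_m=\partial_m\omega_q$, the derivatives of $\eta$ cancel by (16). What remains is

$$4\eta\,(2p_m-pp_q)=p^3\,(1/p)_{mm}.$$

By (14), $2p_m-pp_q=p_m(2+mp/q)\ne0$. Thus $\eta$ depends only on $(m,q)$ and is homogeneous of degree $-1$. Since $\eta_v=0$, (16) gives $\eta_m=\eta_q=0$. A constant that is homogeneous of degree $-1$ is zero, so $\eta=0$.

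It follows that $F_{vq}=F_{vm}=F_{mm}=0$. Hence $F_m=f(q)$ and $F_q=e(q)+mf'(q)$ for some functions $e$ and $f$. The function $1/p=e/f+mf'/f$ is homogeneous of degree zero, so $e/f$ and $qf'/f$ are constant. For some $c\ne0$ and real $c'$ and $r$, we therefore have

$$F_m=c\,q^{r/2-1},\qquad F_q=c'q^{r/2-1}+c\,(r/2-1)\,m\,q^{r/2-2}. \tag{17}$$

These identities extend to the whole cone by analyticity.

To see that $r>0$, note that

$$\sqrt q\,\big(F(1,\sqrt q/2,q)-F(1,0,q)\big)=\tfrac c2\,q^{r/2}.$$

After multiplication by $\sqrt q$, both Gaussian densities involved are at most $C\exp(-(z^{*2}+z^2/q)/3)$. By dominated convergence, the left side tends to zero as $q\to0$. Thus $r>0$.

The metric $\psi_0=c_1|z|^r+c_2z^*|z|^{r-1}\operatorname{sign}z$ has risk

$$\mathbb E|G|^r\,\big(c_1q^{r/2}+c_2\,m\,q^{r/2-1}\big), \tag{18}$$

and we can choose $c_1$ and $c_2$ so that this satisfies (17). By Lemma 10, both partial derivatives of $\partial_2(\psi-\psi_0)$ then vanish. So $\partial_2(\psi-\psi_0)$ is constant, and since it is odd, it is zero. This is type (IV), which completes the proof of necessity in (a).

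### D.3 Step 3: Task-Dependent Shifts

In (b), we may also take $\gamma=\mu=1$ with $\kappa$ arbitrary. For $\kappa$ near $1$, the vanishing of the Jacobian says that

$$p\big(m,\ \kappa q+(1-\kappa)m^2\big)+2m=\kappa\,\big(p(m,q)+2m\big).$$

Differentiating at $\kappa=1$ gives $(q-m^2)p_q=p+2m$. Replace $(m,q)$ by $(bm,bq)$ and use the homogeneity of $p$. This gives $(q-bm^2)p_q=p+2bm$ for all $b$ near $1$. Hence $p_q=-2/m$ and $p=qp_q=-2q/m$. Only Case 2 remains, together with type (II) from Step 1.

### D.4 Step 4: Sufficiency

For each type, the two risks are functions of one common statistic.

- **Type (I).** Put $\zeta=m/\sqrt{vq-m^2}$. Then $F=\mathbb EA(Z^*)+\mathbb E[B(Z^*)(2\Phi(\zeta Z^*/\sqrt v)-1)]$. Under (5), $\zeta_Q=\zeta_P/\sqrt{(\mu-1)\zeta_P^2+\mu\kappa/\gamma}$, which is increasing in $\zeta_P$.
- **Type (II).** Here $F=\mathbb EA(Z^*)+(m/v)\,\mathbb E[Z^*B(Z^*)]$, so both risks are affine in $m$.
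- **Type (III), with $\kappa=\gamma$.** The risks depend on $(m,q)$ through $V_D=\operatorname{Var}_D(Z-cZ^*)$, and $V_Q=\gamma V_P+c^2\gamma(\mu-1)$.
- **Type (IV), with $\kappa=\gamma$.** By (18), $\mathcal R_Q=\gamma^{r/2}\mathcal R_P+\text{const}$.

These formulas give the last two assertions of the theorem. They also show, without any sign condition, that the Jacobian vanishes. Near a point where $\nabla\mathcal R_P\ne0$, we therefore have $\mathcal R_Q=u(\mathcal R_P)$. For every shift in the family that is close enough to $\gamma=\kappa=\mu=1$, the gradient of $\mathcal R_Q$ at that point is close to that of $\mathcal R_P$, so $u'>0$ nearby. These shifts form a set of positive measure. ∎
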